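\documentclass[english]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}

\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\B{\mathbb{B}}
\newcommand\Sph{\mathbb{S}}
\newcommand\barR{\overline{\mathbb R}}
\newcommand\xb{\bar x}
\newcommand\dd{\mathrm d}
\newcommand\dist{\operatorname{dist}}
\newcommand\proxsub{\partial^{\textup{p}}}
\newcommand\regsub{\widehat{\partial}}
\newcommand\subgeo{\partial_{\textup{g}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

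\title{On the orientation of subgradients and a converse of the directional Fermat rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Baake and Mehlitz, a point that locally minimizes a lower semicontinuous
function in a critical direction is approached, from that direction, by points whose
subgradients tend to zero. We study where these subgradients point.
They can always be chosen to point away from the minimizer, with optimal bounds on their
orientation and size. This leads to second-order necessary conditions without prox-regularity.
Conversely, a Dini-type bound on the angle between subgradients and the radial direction
implies directional local minimality, and the two properties are equivalent for every
lower semicontinuous function definable in an o-minimal structure.
For semialgebraic functions, it follows that the directional Fermat rule, completed by a sign
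condition and imposed in all nearby critical directions, is necessary and sufficient.
The latter statement extends precisely to the polynomially bounded structures.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification.} 49J52, 49J53, 90C46, 03C64

\section{Introduction}\label{sec:intro}

Dual optimality conditions describe minimizers through subgradients.
The most basic one, Fermat's rule, is valid for every lower semicontinuous (lsc) function,
see \cite[Theorem~10.1]{RW}, but without convexity it is far from sufficient.
This paper is about the directional form of the rule, and about the information that has to be
added to it in order to characterize minimality.

Limits of subgradients along a prescribed direction already underlie the second-order theory of
Chaney, see \cite{Chaney,ChouLiNgShi,HuangNg}.
Stationarity conditions in terms of directional limiting subdifferentials go back to
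\cite[Theorem~7]{Gfrerer}, and they have recently been developed further in \cite{MaoYe}
for constrained problems with locally Lipschitz objective in Asplund spaces.
Directional local minimality was introduced in \cite{OuyangYeZhang}.
Our starting point is the work of Baake and Mehlitz \cite{BM}.
Their Theorem~4.1 states that, if $\xb$ is a local minimizer of an lsc function
$\varphi\colon\R^n\to\barR$ in a critical direction $u$, then zero is a geometric directional
limiting subgradient. In other words, there are points $x_k$ converging to $\xb$ from direction $u$,
with difference quotients tending to zero, and regular subgradients $x_k^*\to0$ at these points.
A proximal variant is given in \cite[Theorem~4.10]{BM}.
Both rules are satisfied by $x\mapsto x^3$ at the origin in direction $-1$.

Several results go beyond stationarity in the nondirectional setting.
Positive semidefiniteness of the regular coderivative of the subdifferential is known to be necessary
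for $C^1$ functions with calm gradient \cite[Theorem~3.3]{ChieuLeeYen} and for prox-regular
functions \cite[Theorem~4.3]{KKMP}.
The Minty-type test in \cite{JulesLassonde} is sufficient for all lsc functions, but it is not
necessary even for polynomials.
Drusvyatskiy and Ioffe \cite{DI} raised the question of describing quadratic growth of
semialgebraic functions by the subdifferential alone, without presupposing minimality, and gave
necessary conditions and sufficient conditions with a gap between them.
Pham \cite[Theorem~4.1]{Pham} characterized local minimizers of continuous semialgebraic
functions by the expansions of the function along the branches of its tangency variety.
These two papers rely on minimization over spheres. That argument does not localize to a cone of directions,
because the minimizers may lie on the lateral boundary of the cone.

We improve \cite[Theorem~4.1]{BM} by keeping track of the orientation of the subgradients.
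First, under the very same assumptions, Theorem~\ref{thm:oriented} provides proximal subgradients
$x_k^*\to0$ with
\[
	\ip{x_k^*}{u}\geq0,\qquad 0\leq\varphi(x_k)-\varphi(\xb)\leq\ip{x_k^*}{x_k-\xb}.
\]
It also gives sharp rates for directions that are critical of higher order, and it shows that minimality on
a convex cone of directions forces subgradients into the dual cone.
We deduce a directional second-order condition, and we remove the regularity assumptions of
\cite{ChieuLeeYen,KKMP} in $\R^n$, see Proposition~\ref{prop:second_order}.
With regular subgradients, the displayed rule holds in a Banach space if and only if the space is Asplund,
see Theorem~\ref{thm:asplund}.

Second, we close the gap to sufficiency.
Theorem~\ref{thm:sufficient} shows, for every lsc function, that directional local minimality follows from an estimate
\[
	\ip{x^*}{x-\xb}\geq-\sigma(\norm{x-\xb})\,\norm{x^*}\,\norm{x-\xb},
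	\qquad \int_0^\varepsilon\frac{\sigma(t)}{t}\,\dd t<\infty,
\]
for the subgradients $x^*$ at nearby points $x$.
By Theorem~\ref{thm:definable}, this estimate is also necessary when $\varphi$ is definable
in an o-minimal structure. Theorem~\ref{thm:pointbased} then turns the rule of Baake and Mehlitz into an
equivalence for semialgebraic functions and, more generally, in polynomially bounded structures.
These characterizations require no continuity, growth, or isolatedness, and we are not aware
of an earlier dual characterization of directional local minimality for these classes.
Examples show that the integral condition, definability, and polynomial boundedness are all needed.

Section~\ref{sec:notation} fixes the notation and collects the background material.
Necessary conditions for arbitrary lsc functions are the subject of Section~\ref{sec:necessary}.
Section~\ref{sec:characterization} contains the sufficient condition and the characterizations,
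and Section~\ref{sec:conclusions} gives a summary and some open questions.

\section{Notation and preliminaries}\label{sec:notation}

Unexplained terminology is that of \cite{RW}.

\subsection{Basic notation}

We write $\barR:=[-\infty,\infty]$. In Euclidean space $\R^n$, the unit sphere is $\Sph$,
and $\B_\varepsilon(x)$ is the closed ball with center $x$ and radius $\varepsilon$.
The directional neighborhoods of $u\in\Sph$ are the sets
\[
	\B_{\varepsilon,\rho}(u):=\{tw\,|\,t\in[0,\varepsilon],\ w\in\Sph,\ \norm{w-u}\leq\rho\},
	\qquad\varepsilon,\rho>0.
\]
The dual of a cone $K$ is $K^+:=\{x^*\,|\,\ip{x^*}{x}\geq0\ \forall x\in K\}$.

Except in Section~\ref{sec:banach}, $\varphi\colon\R^n\to\barR$ always denotes an lsc function
that is finite at the point $\xb$. In all proofs, we normalize to $\xb=0$ and $\varphi(\xb)=0$.

\subsection{Subgradients and directional minimality}

Let $\varphi(x)$ be finite. A vector $x^*$ belongs to the regular subdifferential $\regsub\varphi(x)$ if
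\[
	\varphi(y)\geq\varphi(x)+\ip{x^*}{y-x}+o(\norm{y-x})\quad\text{as }y\to x,
\]
and to the proximal subdifferential $\proxsub\varphi(x)$ if the remainder can be taken to be $O(\norm{y-x}^2)$.
Both sets are empty where $\varphi$ is not finite.
The limiting subdifferential is $\partial\varphi$, and $\widehat N_\Omega$ is the regular normal cone to a
set $\Omega$, i.e., the regular subdifferential of its indicator function.
Two immediate consequences of the definitions will be used repeatedly.
If $\varphi(x)$ is finite and $h$ is $C^2$ near $x$, then
\begin{equation}\label{eq:touch}
	x\text{ is a local minimizer of }\varphi-h\quad\Longrightarrow\quad\nabla h(x)\in\proxsub\varphi(x).
\end{equation}
If a curve $\gamma$ and the composition $\varphi\circ\gamma$ are differentiable at $s$, then
\begin{equation}\label{eq:chain}
	\forall x^*\in\regsub\varphi(\gamma(s))\colon\quad(\varphi\circ\gamma)'(s)=\ip{x^*}{\gamma'(s)}.
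\end{equation}

As in \cite{BM,OuyangYeZhang}, $\xb$ is a local minimizer of $\varphi$ in direction $u\in\Sph$
if $\varphi\geq\varphi(\xb)$ on some set $\xb+\B_{\varepsilon,\rho}(u)$, and a strict one if equality
occurs there only at $\xb$. The directions of local minimality form an open subset of $\Sph$.
For $q\geq1$, we call $u\in\Sph$ critical of order $q$ if
\[
	\liminf_{t\downarrow0,\,u'\to u}\frac{\varphi(\xb+tu')-\varphi(\xb)}{t^q}\leq0.
\]
For $q=1$, the left-hand side is the subderivative $\dd\varphi(\xb)(u)$, and $u$ is simply called critical.

\begin{definition}\label{def:sequences}
A \emph{subgradient sequence in direction} $u\in\Sph$ is a sequence $(x_k,x_k^*)$ with
$x_k\neq\xb$, $x_k^*\in\regsub\varphi(x_k)$, and
\[
	x_k\to\xb,\qquad\varphi(x_k)\to\varphi(\xb),\qquad\frac{x_k-\xb}{\norm{x_k-\xb}}\to u.
\]
It is a \emph{Fermat sequence} if, moreover, $\dd\varphi(\xb)(u)$ is finite and
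\[
	x_k^*\to0,\qquad\frac{\varphi(x_k)-\varphi(\xb)}{\norm{x_k-\xb}}\to\dd\varphi(\xb)(u).
\]
\end{definition}

For $\nu\in\R$, the geometric directional limiting subdifferential $\subgeo\varphi(\xb;(u,\nu))$ consists of all $x^*$
such that $(x^*,-1)$ is a limit of regular normals to the epigraph of $\varphi$ at points
$(\xb,\varphi(\xb))+t_k(u_k,\nu_k)$ with $t_k\downarrow0$ and $(u_k,\nu_k)\to(u,\nu)$.
We regard it as empty for infinite $\nu$.
A regular normal with negative last component is based at a point of the graph and is a positive multiple of
$(x^*,-1)$ for a regular subgradient $x^*$, see \cite[Theorem~8.9]{RW}. Therefore,
\begin{equation}\label{eq:FR}
	0\in\subgeo\varphi\bigl(\xb;(u,\dd\varphi(\xb)(u))\bigr)
\end{equation}
holds if and only if there is a Fermat sequence in direction $u$.
The content of \cite[Theorem~4.1(a)]{BM} is that \eqref{eq:FR} is valid in each critical direction of local minimality.

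\subsection{Tools from o-minimal geometry}

An o-minimal structure on the real field is a collection of subsets of the spaces $\R^m$, called definable,
that contains the semialgebraic sets, is stable under Boolean operations, products, and projections,
and whose members in $\R$ are finite unions of points and intervals.
A mapping is definable if its graph is, and $\varphi$ is definable if its epigraph is.
Sets described by first-order formulas involving definable sets are definable; this applies to the graph of $\regsub\varphi$
for definable $\varphi$.
The structure is polynomially bounded if every definable function of one variable is $O(t^m)$ as $t\to\infty$ for some $m$.
The semialgebraic and the globally subanalytic sets are examples.
We need the following facts, see \cite[Section~4]{vdDM} and \cite{Miller}.
\begin{enumerate}[label=(O\arabic*)]
\item\label{O:mono} The domain of a definable real function of one variable splits into finitely many points and
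	open intervals, on each of which the function is $C^1$ and constant or strictly monotone.
	In particular, a definable function on $(0,\delta)$ has constant sign near $0$ and a limit in $\barR$ at $0$.
\item\label{O:choice} A definable set-valued mapping has a definable selection on its domain.
	Each point in the closure of a definable set is the limit of a definable curve in that set.
\item\label{O:uniform} In a definable family of sets, the number of connected components is bounded.
\item\label{O:dichotomy} In a polynomially bounded structure, a definable function with $\sigma(t)\to0$ as $t\downarrow0$
	satisfies $|\sigma(t)|\leq t^\alpha$ near $0$ for some $\alpha>0$.
	In every other structure, the exponential function is definable.
\end{enumerate}

\section{Oriented necessary optimality conditions}\label{sec:necessary}

Nothing but lower semicontinuity is assumed in this section.
We strengthen \eqref{eq:FR} in Section~\ref{sec:first_order}, pass to second-order conditions in
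Section~\ref{sec:second_order}, and discuss infinite dimensions in Section~\ref{sec:banach}.

\subsection{First-order conditions}\label{sec:first_order}

The proof in \cite{BM} uses Ekeland's principle, which bounds the size of a subgradient but not its orientation.
We instead touch $\varphi$ from below with a homogeneous function all of whose gradients have the desired orientation.
The idea of controlling a whole convex set of directions by one subgradient comes from the mean value inequality of
Clarke and Ledyaev \cite{ClarkeLedyaev}; for asymptotic estimates along a single direction, see \cite{Lassonde}.

\begin{theorem}\label{thm:oriented}
Suppose that $u\in\Sph$ is critical of order $q\geq1$, and consider the properties
\begin{equation}\label{eq:oriented}
	x_k^*\in\proxsub\varphi(x_k),\qquad
	0\leq q\bigl(\varphi(x_k)-\varphi(\xb)\bigr)\leq\ip{x_k^*}{x_k-\xb},\qquad
	\frac{\norm{x_k^*}}{\norm{x_k-\xb}^{q-1}}\to0.
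\end{equation}
\begin{enumerate}
\item\label{item:oriented_dir} If $\xb$ is a local minimizer of $\varphi$ in direction $u$, then some Fermat sequence in
	direction $u$ satisfies \eqref{eq:oriented} and $\ip{x_k^*}{u}\geq0$ for all $k$.
\item\label{item:oriented_cone} Let $K\neq\R^n$ be a closed convex cone with $u$ in its interior.
	If $\xb$ is a local minimizer of $\varphi$ in all directions from $K\cap\Sph$, then some Fermat sequence in
	a direction from $K\cap\Sph$ satisfies \eqref{eq:oriented} and $x_k^*\in K^+$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume the setting of \ref{item:oriented_cone}. We claim that, for every small $\delta>0$, the open set
\[
	U:=\{tw\,|\,0<t<\delta,\ w\in\Sph,\ \dist(w,K\cap\Sph)<\delta\}
\]
contains a point $x$ for which there is $x^*$ with
\begin{equation}\label{eq:claim}
	x^*\in\proxsub\varphi(x)\cap K^+,\qquad 0\leq q\varphi(x)\leq\ip{x^*}{x},\qquad\norm{x^*}\leq\delta\norm{x}^{q-1}.
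\end{equation}

By compactness of $K\cap\Sph$, we have $\varphi\geq0$ on $U$ once $\delta$ is small.
The compact set $\{w\in\Sph\,|\,\dist(w,K\cap\Sph)\geq\delta\}$ does not meet $K$.
By separation, it is covered by finitely many half-spaces $\{x\,|\,\ip{a_i}{x}<0\}$ with
$a_1,\ldots,a_m\in K^+\cap\Sph$, where we may take $m\geq1$ as $K\neq\R^n$. Put
\[
	P:=\{x\,|\,\ip{a_i}{x}\geq0\ \forall i\},\qquad
	P_0:=\{x\,|\,\ip{a_i}{x}>0\ \forall i\},\qquad
	Q:=P\cap\B_{\delta/2}(0).
\]
Then $Q\setminus\{0\}\subset U$, and $u\in P_0$ since $u$ is interior to $K$.
If $\varphi$ vanishes at some $x\in Q\setminus\{0\}$, then $x$ is a local minimizer of $\varphi$, and \eqref{eq:claim} holds with $x^*=0$.
So assume $\varphi>0$ on $Q\setminus\{0\}$. Lower semicontinuity gives
\[
	\beta:=\inf\{\varphi(x)\,|\,x\in Q,\ \norm{x}=\delta/2\}>0.
\]
Define
\[
	\psi(x):=\Bigl(\sum_{i=1}^m\frac1{\ip{a_i}{x}}\Bigr)^{-1}\quad\text{on }P_0,
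	\qquad\psi:=0\quad\text{on }P\setminus P_0.
\]
This function is positively homogeneous, and it is continuous on $P$ because $0\leq\psi(x)\leq\min_i\ip{a_i}{x}\leq\norm{x}$.
On $P_0$, it is smooth and positive, and the numbers $\mu_i:=\psi(x)/\ip{a_i}{x}>0$ add up to $1$. Hence,
\begin{equation}\label{eq:grad_psi}
	\nabla\psi(x)=\sum_{i=1}^m\mu_i^2a_i\in K^+,\qquad\norm{\nabla\psi(x)}\leq1,\qquad\ip{\nabla\psi(x)}{x}=\psi(x).
\end{equation}
Choose $\lambda\in(0,\delta/q]$ with $\lambda(\delta/2)^q<\beta$, and let $x$ minimize the lsc function
$\varphi-\lambda\psi^q$ over the compact set $Q$.
Criticality provides $t_k\downarrow0$ and $u_k\to u$ with $\varphi(t_ku_k)/t_k^q\to0$.
The points $t_ku_k$ eventually lie in $Q$, and
\[
	t_k^{-q}(\varphi-\lambda\psi^q)(t_ku_k)\to-\lambda\psi(u)^q<0.
\]
Thus, the minimal value is negative. But $\varphi-\lambda\psi^q$ is nonnegative on $Q\setminus P_0$ and at all
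points of $Q$ of norm $\delta/2$. It follows that $x\in P_0$ and $\norm x<\delta/2$.
In particular, $x$ is a nonzero interior point of $Q$, and \eqref{eq:touch} yields
\[
	x^*:=\lambda q\,\psi(x)^{q-1}\nabla\psi(x)\in\proxsub\varphi(x).
\]
By \eqref{eq:grad_psi}, we have $x^*\in K^+$, $\norm{x^*}\leq\delta\norm{x}^{q-1}$, and
$\ip{x^*}{x}=q\lambda\psi(x)^q>q\varphi(x)>0$. The claim is proved.

To obtain \ref{item:oriented_cone}, apply the claim with $\delta_k\downarrow0$, and pass to a subsequence along which
$x_k/\norm{x_k}$ converges to some $w\in K\cap\Sph$.
Then \eqref{eq:claim} gives \eqref{eq:oriented}, $x_k^*\to0$, and $\varphi(x_k)/\norm{x_k}\to0$.
Together with minimality in direction $w$, this implies $\dd\varphi(0)(w)=0$, so the sequence is a Fermat sequence.

For \ref{item:oriented_dir}, note that the cones $K_k:=\{x\,|\,\ip ux\geq(1-1/k)\norm x\}$ meet the
assumptions of \ref{item:oriented_cone} for large $k$. Apply the claim to $K_k$ with some $\delta_k\leq1/k$.
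Now $x_k/\norm{x_k}\to u$, and $\ip{x_k^*}{u}\geq0$ since $u\in K_k$. We conclude as before.
\end{proof}

For $q=1$, assertion~\ref{item:oriented_dir} has the hypotheses of \cite[Theorem~4.1(a)]{BM} and a stronger conclusion.
For every $q$, a sequence in direction $u$ with \eqref{eq:oriented} satisfies $\varphi(x_k)-\varphi(\xb)=o(\norm{x_k-\xb}^q)$,
so the criticality assumption in \ref{item:oriented_dir} cannot be weakened. The conclusions are sharp as well.

\begin{example}\label{ex:oriented}
Let $\xb:=0$.
\begin{enumerate}
\item For $\varphi(x):=x^3$ and $u:=-1$, both the first and the second subderivative vanish, and all necessary conditions
	from \cite{BM} hold. Since $\varphi'(x)u<0$ for $x\neq0$, Theorem~\ref{thm:oriented}\,\ref{item:oriented_dir}
	excludes minimality in direction $u$.
\item Let $K$ be a pointed closed convex cone with nonempty interior, so that $K^+$ is the closure of its interior.
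	Take $a$ in the interior of $K^+$, a number $r>q$, and $\varphi(x):=|\ip ax|^r$.
	The origin is a minimizer, and all directions are critical of order $q$.
	Along a subgradient sequence in any direction from $K\cap\Sph$, the vector $x_k^*$ is eventually a positive multiple of $a$,
	its norm has exact order $\norm{x_k}^{r-1}$, and $\ip{x_k^*}{x_k}=r\varphi(x_k)>0$.
	Hence, no smaller closed cone can replace $K^+$ in Theorem~\ref{thm:oriented},
	and neither the factor $q$ nor the exponent $q-1$ in \eqref{eq:oriented} can be increased.
\end{enumerate}
\end{example}

\subsection{Second-order conditions}\label{sec:second_order}

Let $G:=\{(x,x^*)\,|\,x^*\in\proxsub\varphi(x)\}\cup\{(\xb,0)\}$, and put
\[
	\mathcal H(v):=\{z\in\R^n\,|\,(z,-v)\in\widehat N_G((\xb,0))\},\qquad v\in\R^n.
\]
If $\varphi$ is $C^2$ with $\nabla\varphi(\xb)=0$, then $\mathcal H(v)=\{\nabla^2\varphi(\xb)v\}$.
Replacing $G$ by the graph of $\regsub\varphi$ or of $\partial\varphi$ gives the regular and the combined second-order
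subdifferential at $(\xb,0)$, see \cite[Definition~4.1]{KKMP}.
Whenever these are defined, they are subsets of $\mathcal H(v)$, so the next result applies to both.

\begin{proposition}\label{prop:second_order}
The mapping $\mathcal H$ has the following properties.
\begin{enumerate}
\item\label{item:so_dir} If $\xb$ is a local minimizer of $\varphi$ in a critical direction $u\in\Sph$,
	then $\ip{z}{-u}\geq0$ for all $z\in\mathcal H(-u)$.
\item\label{item:so_full} If $\xb$ is a local minimizer of $\varphi$, then $\ip zv\geq0$ for all $v\in\R^n$ and $z\in\mathcal H(v)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In either case, after scaling, failure of the assertion gives $(z,u)\in\widehat N_G((0,0))$ with $u\in\Sph$ and $\alpha:=\ip zu>0$. Thus,
\begin{equation}\label{eq:normal}
	\ip zx+\ip u{x^*}\leq o(\norm x+\norm{x^*})\quad\text{for }(x,x^*)\in G\text{ tending to }(0,0).
\end{equation}

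In case \ref{item:so_dir}, take a circular cone $K$ with axis $u$, so narrow that $\ip z\cdot$ is positive on $K\cap\Sph$
and Theorem~\ref{thm:oriented}\,\ref{item:oriented_cone} applies with $q=1$.
The resulting sequence satisfies $\liminf_k\ip z{x_k}/\norm{x_k}>0$.
If $r>0$ is such that $\B_r(u)\subset K$, then $x_k^*\in K^+$ implies $\ip u{x_k^*}\geq r\norm{x_k^*}$.
These two estimates contradict \eqref{eq:normal}.

In case \ref{item:so_full}, fix a closed ball around $0$ on which $\varphi\geq0$. For $\lambda>0$, let $x_\lambda$ minimize
$\varphi(x)-\lambda\ip zx+\frac\alpha2\norm x^2$ over this ball.
Comparison with $x=0$ gives $\frac\alpha2\norm{x_\lambda}^2\leq\lambda\ip z{x_\lambda}$, whence $\norm{x_\lambda}=O(\lambda)$.
For small $\lambda$, \eqref{eq:touch} shows $x_\lambda^*:=\lambda z-\alpha x_\lambda\in\proxsub\varphi(x_\lambda)$,
and $\norm{x_\lambda^*}=O(\lambda)$. However,
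\[
	\ip z{x_\lambda}+\ip u{x_\lambda^*}
	\geq\alpha\Bigl(\frac{\norm{x_\lambda}^2}{2\lambda}+\lambda-\norm{x_\lambda}\Bigr)\geq\frac{\alpha\lambda}2,
\]
which again contradicts \eqref{eq:normal}.
\end{proof}

Assertion~\ref{item:so_full} shows that \cite[Theorem~4.3]{KKMP} holds without prox-regularity and that, in $\R^n$,
\cite[Theorem~3.3]{ChieuLeeYen} holds without calmness of the gradient.
In \ref{item:so_dir}, one cannot replace $-u$ by $u$: the origin minimizes $x\mapsto x|x|$ in direction $1$,
while $\mathcal H(1)=[-2,2]$.

\subsection{Conditions in Banach spaces}\label{sec:banach}

Regular subgradients, critical directions, directional minimality, and Definition~\ref{def:sequences} make sense
in any Banach space $X$, with all limits taken in norm.
We use the fuzzy sum rule in the following form, see \cite[Theorem~2.33]{Mordukhovich}.
Let $f_1$ be lsc and $f_2$ be Lipschitz on an Asplund space, and let $f_1+f_2$ have a finite local minimum at $z$.
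Then, for every $\kappa>0$, there are $z_i\in\B_\kappa(z)$ and $z_i^*\in\regsub f_i(z_i)$, $i=1,2$, with
$|f_i(z_i)-f_i(z)|\leq\kappa$ and $\norm{z_1^*+z_2^*}\leq\kappa$.

\begin{theorem}\label{thm:asplund}
A Banach space $X$ is Asplund if and only if it has the following property.
Whenever an lsc function $\varphi\colon X\to\barR$ is finite at $\xb$ and $\xb$ is a local minimizer in a critical direction $u$,
some Fermat sequence in direction $u$ satisfies
\[
	\forall k\in\N\colon\quad\ip{x_k^*}u\geq0,\qquad0\leq\varphi(x_k)-\varphi(\xb)\leq\ip{x_k^*}{x_k-\xb}.
\]
\end{theorem}
\begin{proof}
Let $X$ be Asplund, and let $\varphi\geq0$ on $V:=\B_{\varepsilon,\rho}(u)$.
Let $f$ equal $\varphi$ on $V$ and $\infty$ elsewhere, and fix $\delta>0$ with $2\delta<\min\{\varepsilon,\rho,1\}$.
Each point $x$ of
\[
	W:=\{x\,|\,\exists t\in(0,\delta]\colon\norm{x-tu}\leq\delta t\}
\]
satisfies $0<\norm x\leq2\delta$ and $\bigl\Vert x/\norm x-u\bigr\Vert\leq2\delta$, so it is interior to $V$.
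It suffices to find $x\in W$ and $x^*\in\regsub f(x)$ with $\norm{x^*}\leq2\delta$, $\ip{x^*}u\geq0$, and $f(x)\leq\ip{x^*}x$,
and then to let $\delta\downarrow0$.

If $f(\delta u)=0$, take $(x,x^*):=(\delta u,0)$. Otherwise, lower semicontinuity gives
$\beta:=\inf_x\,(f(x)+\delta\norm{x-\delta u})>0$. Choose $\lambda\in(0,\delta^2]$ with $\lambda\delta\leq\beta$, and consider
\[
	F(x,t):=f(x)+\delta\norm{x-tu}-\lambda t,\qquad(x,t)\in X\times[0,\delta].
\]
This function is lsc, bounded below, and nonnegative for $t\in\{0,\delta\}$.
Since $u$ is critical, it takes some negative value $-\mu$.
For $j\in\N$, Ekeland's principle yields a point $z_j$ with $F(z_j)\leq-\mu$ that minimizes $F+\frac1j\norm{\cdot-z_j}$.
Its last component lies in $(0,\delta)$.
Apply the fuzzy sum rule in $X\times\R$ to $(x,t)\mapsto f(x)$ and the sum of the remaining, convex terms.
All subgradients of $(x,t)\mapsto\delta\norm{x-tu}-\lambda t$ have the form $(y^*,-\ip{y^*}u-\lambda)$ with $\norm{y^*}\leq\delta$.
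We therefore obtain $x_j\in X$, $t_j\in(0,\delta)$, and $x_j^*\in\regsub f(x_j)$ with
\[
	\limsup_{j\to\infty}F(x_j,t_j)\leq-\mu,\qquad\limsup_{j\to\infty}\norm{x_j^*}\leq\delta,\qquad\ip{x_j^*}u\to\lambda.
\]
For large $j$, the inequality $F(x_j,t_j)<0$ gives $\norm{x_j-t_ju}\leq\lambda t_j/\delta\leq\delta t_j$, so $x_j\in W$. Moreover,
\[
	\ip{x_j^*}{x_j}-f(x_j)\geq t_j\ip{x_j^*}u-\norm{x_j^*}\norm{x_j-t_ju}-f(x_j)\geq-F(x_j,t_j)-o(1),
\]
and the right-hand side is eventually positive. Hence, $(x_j,x_j^*)$ has the required properties for large $j$.

If $X$ is not Asplund, write $X=\R u\oplus Y$ with a unit vector $u$ and a closed hyperplane $Y$.
Then $Y$ is not Asplund, so it has an equivalent norm $|\cdot|$ that is nowhere Fr\'echet differentiable, see \cite[Chapter~2]{Phelps}.
A continuous concave function is Fr\'echet differentiable wherever it has a regular subgradient.
Consequently, $\varphi(tu+y):=t^2(1-|y|)$ has no regular subgradients at points with $t\neq0$, and there is no
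subgradient sequence in direction $u$. Yet $0$ is a local minimizer, and $u$ is critical.
\end{proof}

The dual cone assertion of Theorem~\ref{thm:oriented}, in contrast, already fails in Hilbert space.

\begin{example}
Let $u,e_1,e_2,\ldots$ be orthonormal in $\ell^2$. Put $\varphi(0):=0$,
\[
	\varphi\bigl(u/k+s(u+e_k)\bigr):=k^{-2}(1+s)^{-1}\qquad(k\in\N,\ s\geq0),
\]
and $\varphi:=\infty$ elsewhere. A convergent sequence of points from pairwise different rays has limit $0$, so $\varphi$ is lsc.
The origin is a minimizer, and $u$ is critical. Every regular subgradient on the $k$-th ray satisfies $\ip{x^*}{u+e_k}<0$.
Hence, none of them lies in $K^+$ for $K:=\{x\,|\,2\ip ux\geq\norm x\}$.
\end{example}

\section{Dual characterizations of directional local minimality}\label{sec:characterization}

We return to $\R^n$. So far, we have seen that some subgradients near a minimizer point outward.
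We now ask how far the other ones may point inward.
Section~\ref{sec:sufficient} gives a bound that implies minimality, Section~\ref{sec:definable} proves that it is necessary for
definable functions, and Section~\ref{sec:pointbased} expresses it by limiting objects at $\xb$.

\subsection{A sufficient condition}\label{sec:sufficient}

A \emph{Dini modulus} is a continuous function $\sigma\colon(0,\varepsilon]\to[0,\infty)$ with $\sigma(t)\to0$ as $t\downarrow0$
and $\int_0^\varepsilon\sigma(t)t^{-1}\,\dd t<\infty$.

\begin{definition}\label{def:angle}
The \emph{angle condition} holds in direction $u\in\Sph$ if there are $\varepsilon,\rho>0$ and a Dini modulus $\sigma$ on $(0,\varepsilon]$ such that
\begin{equation}\label{eq:angle}
	\ip{x^*}{x-\xb}\geq-\sigma(\norm{x-\xb})\,\norm{x^*}\,\norm{x-\xb}
\end{equation}
for all pairs $(x,x^*)$ with
\begin{equation}\label{eq:pairs}
	x\in\xb+\B_{\varepsilon,\rho}(u),\qquad x\neq\xb,\qquad\varphi(x)\leq\varphi(\xb)+\varepsilon,\qquad x^*\in\regsub\varphi(x).
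\end{equation}
\end{definition}

To record orientations in the limit, we denote by $\partial^\circ\varphi(\xb;u)$ the set of all limits of
$x_k^*/\norm{x_k^*}$ along subgradient sequences in direction $u$ with $x_k^*\neq0$.
The subset generated by Fermat sequences is denoted by $\partial^\circ_0\varphi(\xb;u)$.

\begin{theorem}\label{thm:sufficient}
The following conditions are sufficient for minimality.
\begin{enumerate}
\item\label{item:suff_dir} If the angle condition holds in direction $u\in\Sph$, then $\xb$ is a local minimizer of $\varphi$ in direction $u$.
	It is enough to require \eqref{eq:angle} for the pairs in \eqref{eq:pairs} with $\varphi(x)<\varphi(\xb)$.
\item\label{item:suff_full} If $-u\notin\partial^\circ\varphi(\xb;u)$ for all $u\in\Sph$, then $\xb$ is a local minimizer of $\varphi$.
\end{enumerate}
\end{theorem}
\begin{proof}
For \ref{item:suff_dir}, we construct a barrier for a drop-shaped set with tip at the origin.
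After shrinking $\varepsilon$ and $\rho$, we have $\varepsilon\leq1/4$, $\rho\leq1/2$, $\sigma\leq1/4$, and $\varphi\geq-1$ on $\B_\varepsilon(0)$.
By a partition of unity, there is a $C^1$ function $\tau$ on $(0,\varepsilon)$ with $\sigma(t)<\tau(t)<\sigma(t)+t$.
Then $\tau\leq1/2$, and $T(t):=\int_0^t\tau(s)s^{-1}\,\dd s$ is finite, strictly increasing, and $C^2$ on $(0,\varepsilon)$,
with $T(t)\to0$ as $t\downarrow0$. Put $\chi(0):=0$ and
\[
	\chi(tw):=T(t)+\tfrac12\norm{w-u}^2=T(t)+1-\ip uw\qquad(0<t<\varepsilon,\ w\in\Sph).
\]
Let $\beta:=\min\{T(\varepsilon/2),\rho^2/2\}$ and $D:=\{x\,|\,\norm x<\varepsilon,\ \chi(x)<\beta\}$.
Then $D\subset\B_{\varepsilon/2,\rho}(u)$, and $D\setminus\{0\}$ is open.
Set $b:=\chi/(\beta-\chi)$ on $D$ and $b:=\infty$ elsewhere.
The function $b$ is lsc: it attains its minimum at $0$, it is $C^2$ on $D\setminus\{0\}$,
and it tends to $\infty$ at every nonzero boundary point of $D$.

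Suppose that $0$ is not a local minimizer in direction $u$.
Since $\chi(tw)\to0$ as $t\downarrow0$ and $w\to u$, there is $y\in D$ with $\varphi(y)<0$.
Choose $\mu>0$ with $\varphi(y)+\mu b(y)<0$, and let $x$ minimize $\varphi+\mu b$ over $\B_\varepsilon(0)$.
Then $x\in D$ and $\varphi(x)<0$, so $x=tw$ with $t>0$ and $w\in\Sph$.
By \eqref{eq:touch}, there is $\lambda>0$ such that
\[
	x^*:=-\lambda\nabla\chi(x)=-\frac\lambda t\Bigl(\tau(t)w-\bigl(u-\ip uww\bigr)\Bigr)\in\proxsub\varphi(x).
\]
The vector $u-\ip uww$ is orthogonal to $w$, and its norm is at most $\norm{u-w}\leq1/2$. Hence, $\norm{x^*}\norm x\leq\lambda$, and
\[
	\ip{x^*}x=-\lambda\tau(t)<-\lambda\sigma(t)\leq-\sigma(t)\norm{x^*}\norm x.
\]
This contradicts \eqref{eq:angle}.

For \ref{item:suff_full}, suppose that $0$ is not a local minimizer, and repeat the argument with $\chi(x):=\norm x^2$ and
$\beta:=\varepsilon^2$ for small $\varepsilon>0$. It produces $x$ with $0<\norm x<\varepsilon$, $\varphi(x)<0$, and
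$-\lambda x\in\proxsub\varphi(x)$ for some $\lambda>0$.
As $\varepsilon\downarrow0$, lower semicontinuity forces $\varphi(x)\to0$.
Any cluster point $u$ of the vectors $x/\norm x$ then satisfies $-u\in\partial^\circ\varphi(0;u)$.
\end{proof}

For $\sigma=0$, inequality \eqref{eq:angle} is the Minty-type inequality of \cite{JulesLassonde}.
Assertion~\ref{item:suff_full} is a variant of the tangency argument in \cite{DI,Pham}, and it involves no rate.
In the directional case, the Dini integral is the exact threshold.

\begin{example}\label{ex:dini}
Let $\sigma\colon(0,\infty)\to[0,\infty)$ be any continuous function with $\int_0^1\sigma(t)t^{-1}\,\dd t=\infty$.
On $\R^2$, use polar coordinates $(t,\theta)$ with orthonormal frame $(e_t,e_\theta)$, and define $\varphi(0):=0$ and
\[
	\varphi:=-\exp\Bigl(2\sin\theta-\int_t^1\frac{\sigma(s)}s\,\dd s\Bigr),\qquad\text{so that}\qquad
	\nabla\varphi=\frac\varphi t\bigl(\sigma(t)e_t+2\cos\theta\,e_\theta\bigr).
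\]
This function is continuous, and the origin is its strict maximizer.
For $|\theta|\leq\pi/3$, we have $\norm{\nabla\varphi(x)}\norm x\geq|\varphi(x)|$ and $\ip{\nabla\varphi(x)}x=-\sigma(t)|\varphi(x)|$.
Thus, \eqref{eq:angle} holds with this $\sigma$ on a directional neighborhood of $(1,0)$.
\end{example}

\subsection{A characterization for definable functions}\label{sec:definable}

For the rest of Section~\ref{sec:characterization}, $\varphi$ is definable in an o-minimal structure unless stated otherwise.
Following \cite{DI,Pham}, we argue along definable curves.
A \emph{subgradient arc} is a definable mapping $(w,\xi)\colon(0,\delta)\to\Sph\times\R^n$ with $\xi(t)\in\regsub\varphi(\xb+tw(t))$.
Its \emph{profile} is $g(t):=\varphi(\xb+tw(t))-\varphi(\xb)$. Limits along arcs are taken as $t\downarrow0$.

\begin{lemma}\label{lem:arcs}
Subgradient arcs have the following properties.
\begin{enumerate}
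\item\label{item:arc_chain} After reducing $\delta$, the mappings $w$ and $g$ are $C^1$, and
	\begin{equation}\label{eq:arc}
		\int_0^\delta\norm{w'(t)}\,\dd t\leq2n,\qquad tw'(t)\to0,\qquad g'(t)=\ip{\xi(t)}{w(t)+tw'(t)}.
	\end{equation}
\item\label{item:arc_selection} Let $(x_k,x_k^*)$ be a subgradient sequence in direction $u$, and let $\Phi$ be a definable mapping
	whose domain contains this sequence, with $\Phi(x_k,x_k^*)\to y\in\R^m$.
	Then some subgradient arc satisfies $w(t)\to u$, $g(t)\to0$, and $\Phi(\xb+tw(t),\xi(t))\to y$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \ref{O:mono}, we may assume that $w$ and $g$ are $C^1$ and that the components of $w$ are monotone.
They take values in $[-1,1]$, which gives the integral bound.
The limit of $t\norm{w'(t)}$ exists, and a positive limit would contradict that bound.
The formula for $g'$ is \eqref{eq:chain}.

For \ref{item:arc_selection}, the point $(0,u,0,y)$ lies in the closure of the definable set of all tuples
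$(\norm x,x/\norm x,\varphi(x),\Phi(x,x^*))$, where $(x,x^*)$ is in the domain of $\Phi$, $x\neq0$, and $x^*\in\regsub\varphi(x)$.
By \ref{O:choice}, a definable curve in this set tends to that point.
Its first component is positive and tends to $0$, so by \ref{O:mono} it can serve as the parameter $t$.
A definable selection of $x^*$ yields $\xi$.
\end{proof}

Since $\varphi$ may be discontinuous at $\xb$, we also need to control arcs whose profile does not tend to zero.
The next lemma is a version, for regular subgradients, of the known finiteness of asymptotic critical values,
see \cite{DAcunto,KMP}.

\begin{lemma}\label{lem:values}
Let $A$ be the set of all $c\in\R$ for which some subgradient arc satisfies $g(t)\to c$ and $t\xi(t)\to0$. Then $A$ is finite.
\end{lemma}
\begin{proof}
For $t,\kappa>0$, consider the definable family of sets
\[
	E(t,\kappa):=\{\varphi(tw)\,|\,w\in\Sph,\ \exists x^*\in\regsub\varphi(tw)\colon t\norm{x^*}\leq\kappa\}\subset\R.
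\]
For $c\in E(t,\kappa)$, select a corresponding vector $w=\omega_{t,\kappa}(c)$, definably in $(t,\kappa,c)$.
By \ref{O:mono}, all but finitely many points of $E(t,\kappa)$ have a neighborhood in $\R$ on which each component of
$\omega_{t,\kappa}$ is defined, $C^1$, and constant or strictly monotone.
These points form a definable family, and so do the exceptional ones.
By \ref{O:uniform}, there is $N$, independent of $(t,\kappa)$, such that $E(t,\kappa)$ is a union of at most $N$ pieces,
each of which is a point or an open interval on which the components of $\omega_{t,\kappa}$ are $C^1$ and monotone.
On such an interval, we differentiate $\varphi(t\omega_{t,\kappa}(c))=c$ by means of \eqref{eq:chain} and find
$1\leq\kappa\norm{\omega_{t,\kappa}'(c)}$. Integration shows that its length is at most $2n\kappa$.

Suppose that $A$ contains $N+1$ distinct numbers, and choose $\kappa$ such that their mutual distances exceed $2n\kappa$.
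For small $t$, the values at $t$ of the corresponding profiles lie in $E(t,\kappa)$ and also have mutual distances greater than $2n\kappa$.
Two of them belong to the same piece, which is impossible.
\end{proof}

We can now prove the converse of Theorem~\ref{thm:sufficient}\,\ref{item:suff_dir}.

\begin{theorem}\label{thm:definable}
Let the lsc function $\varphi$ be definable in an o-minimal structure, and let $u\in\Sph$.
\begin{enumerate}
\item\label{item:def_min} The point $\xb$ is a local minimizer of $\varphi$ in direction $u$ if and only if the angle condition holds in direction $u$.
\item\label{item:def_strict} It is a strict local minimizer in direction $u$ if and only if the angle condition holds with constants
	$\varepsilon,\rho$ for which every pair in \eqref{eq:pairs} has $x^*\neq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency in \ref{item:def_min} is Theorem~\ref{thm:sufficient}.
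For necessity, use Lemma~\ref{lem:values} to choose $\varepsilon,\rho>0$ such that $\varphi\geq0$ on $\B_{\varepsilon,\rho}(u)$
and $A\cap(0,\varepsilon]=\emptyset$. For $t\in(0,\varepsilon]$, put
\begin{equation}\label{eq:sigma}
	\sigma(t):=\sup\Bigl(\{0\}\cup\Bigl\{-\frac{\ip{x^*}w}{\norm{x^*}}\,\Big|\,
	w\in\Sph\cap\B_\rho(u),\ \varphi(tw)\leq\varepsilon,\ 0\neq x^*\in\regsub\varphi(tw)\Bigr\}\Bigr).
\end{equation}
This is a definable function with values in $[0,1]$, and \eqref{eq:angle} holds by construction.
By \ref{O:mono}, it is continuous near $0$ and has a limit at $0$.
It suffices to show that $\sigma(t)/t$ is integrable near $0$: the limit must then be $0$,
and the angle condition follows after reducing $\varepsilon$.

If $\sigma$ vanishes near $0$, we are done. Otherwise, it is positive near $0$, and \ref{O:choice} gives a subgradient arc with
\[
	0\leq g(t)\leq\varepsilon,\qquad\xi(t)\neq0,\qquad\ip{\xi(t)}{w(t)}\leq-\tfrac12\sigma(t)\norm{\xi(t)}.
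\]
The definable function $\sigma(t)-4t\norm{w'(t)}$ has constant sign near $0$.
If it is nonpositive, then $\sigma(t)/t\leq4\norm{w'(t)}$, which is integrable by \eqref{eq:arc}.
If it is positive, then \eqref{eq:arc} yields
\[
	g'(t)\leq\norm{\xi(t)}\bigl(-\tfrac12\sigma(t)+t\norm{w'(t)}\bigr)\leq-\tfrac14\sigma(t)\norm{\xi(t)}<0.
\]
Thus, $g$ is strictly decreasing with values in $[0,\varepsilon]$, and its limit at $0$ belongs to $(0,\varepsilon]$.
This limit is not in $A$. As $t\norm{\xi(t)}$ has a limit in $[0,\infty]$, there is $\kappa>0$ with $t\norm{\xi(t)}\geq\kappa$ near $0$.
Hence, $\sigma(t)/t\leq-4g'(t)/\kappa$, which is integrable because $g$ is monotone and bounded. This proves \ref{item:def_min}.

If the minimizer is strict, we can also arrange $\varphi>0$ on $\B_{\varepsilon,\rho}(u)\setminus\{0\}$ in the initial choice of the constants.
Suppose that \eqref{eq:pairs} contains pairs $(x,0)$ with arbitrarily small $\norm x$.
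By definability, all small values of $\norm x$ occur, and we obtain a subgradient arc with $\xi=0$ and $0<g\leq\varepsilon$.
By \eqref{eq:arc}, $g$ is constant near $0$, in contradiction to $A\cap(0,\varepsilon]=\emptyset$.
So such pairs disappear when $\varepsilon$ is reduced.
Conversely, if $0$ is a local minimizer in direction $u$ but not a strict one, then nonzero points with $\varphi(x_k)=0$ converge to $0$ from direction $u$.
They are eventually local minimizers of $\varphi$, so $(x_k,0)$ satisfies \eqref{eq:pairs} for large $k$, whatever $\varepsilon$ and $\rho$ are.
\end{proof}

Neither the modulus $\sigma$ nor definability can be omitted.

\begin{example}\label{ex:definable}
Let $\xb:=0$.
\begin{enumerate}
\item The polynomial $\varphi(x):=(x_2-x_1^2)^2$ is minimal at the origin, but
	$\ip{\nabla\varphi(x)}x=2(x_2-x_1^2)(x_2-2x_1^2)$ is negative between two parabolas tangent to $u:=(1,0)$.
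	Hence, \eqref{eq:angle} fails for $\sigma=0$.
\item Define lsc functions on $\R$ by $\varphi_\pm(0):=0$, $\varphi_\pm(1/k):=\pm k^{-3}$ for $k\in\N$, and $\varphi_\pm:=\infty$ elsewhere.
	Both are continuous on their common domain. Their proximal, regular, and limiting subdifferentials agree at every point,
	and so do their first and second subderivatives at $0$.
	Only $\varphi_+$ has a local minimizer at $0$ in direction $1$.
	Thus, no condition built from these objects characterizes minimality for all lsc functions.
\end{enumerate}
\end{example}

\subsection{Conditions in terms of normalized limiting subgradients}\label{sec:pointbased}

For a direction $v\in\Sph$, consider the following two conditions.
\begin{enumerate}[leftmargin=3em]
\item[(F$_v$)] If $v$ is critical, then $0\in\subgeo\varphi(\xb;(v,\dd\varphi(\xb)(v)))$, and $\ip\eta v\geq0$ for all $\eta\in\partial_0^\circ\varphi(\xb;v)$.
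\item[(N$_v$)] One has $\ip\eta v\geq0$ for all $\eta\in\partial^\circ\varphi(\xb;v)$.
\end{enumerate}
The first is the rule \eqref{eq:FR} of Baake and Mehlitz, together with a sign condition on the sequences that realize it.
The second involves neither critical directions nor subderivatives.

\begin{theorem}\label{thm:pointbased}
Let the lsc function $\varphi$ be definable in an o-minimal structure.
\begin{enumerate}
\item\label{item:point_dir} Assume that the structure is polynomially bounded, as is the case for semialgebraic $\varphi$.
	For $u\in\Sph$, the following are equivalent:
	\begin{enumerate}[label=(\roman*)]
	\item $\xb$ is a local minimizer of $\varphi$ in direction $u$;
	\item \textup{(F$_v$)} holds for all $v\in\Sph$ in a neighborhood of $u$;
	\item \textup{(N$_v$)} holds for all $v\in\Sph$ in a neighborhood of $u$.
	\end{enumerate}
\item\label{item:point_full} In any structure, $\xb$ is a local minimizer of $\varphi$ if and only if \textup{(F$_v$)} holds for all $v\in\Sph$,
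	and if and only if \textup{(N$_v$)} holds for all $v\in\Sph$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show, for any structure and any $v\in\Sph$, that minimality in direction $v$ implies (F$_v$), and that (F$_v$) implies (N$_v$).

Under minimality in direction $v$, Theorem~\ref{thm:definable} gives the angle condition.
Dividing \eqref{eq:angle} by $\norm{x^*}\norm x$ and passing to the limit yields (N$_v$), hence the sign condition in (F$_v$).
The inclusion in (F$_v$) follows from Theorem~\ref{thm:oriented}.

Next, assume (F$_v$), and suppose that $\ip\eta v<0$ for some $\eta\in\partial^\circ\varphi(0;v)$.
By Lemma~\ref{lem:arcs}\,\ref{item:arc_selection}, there is a subgradient arc with $w(t)\to v$, $g(t)\to0$, $\xi(t)\neq0$,
and $\xi(t)/\norm{\xi(t)}\to\eta$. From \eqref{eq:arc}, we get
\begin{equation}\label{eq:ratio}
	g'(t)/\norm{\xi(t)}\to\ip\eta v<0.
\end{equation}
So $g$ is negative near $0$, and $v$ is critical. By (F$_v$), there is a Fermat sequence in direction $v$.
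Lemma~\ref{lem:arcs}\,\ref{item:arc_selection}, with $\Phi(x,x^*):=(x^*,\varphi(x)/\norm x)$, turns it into a second arc with
$\tilde\xi(t)\to0$, $\tilde g(t)\to0$, and $\tilde g(t)/t\to\dd\varphi(0)(v)$.
Now \eqref{eq:arc} gives $\tilde g'(t)\to0$, whence $\dd\varphi(0)(v)=0$.
For the first arc, this and $g<0$ imply $g(t)/t\to0$.
The limit of $g'$ exists in $\barR$ by \ref{O:mono}, and it equals $0$ by l'H\^opital's rule.
Thus, \eqref{eq:ratio} forces $\xi(t)\to0$. Evaluating the first arc at $t=1/k$ gives a Fermat sequence,
so $\eta\in\partial_0^\circ\varphi(0;v)$. This contradicts (F$_v$).

Since (N$_v$) implies $-v\notin\partial^\circ\varphi(0;v)$, assertion~\ref{item:point_full} now follows from
Theorem~\ref{thm:sufficient}\,\ref{item:suff_full}.
The directions of minimality form an open set, so we also have (i)$\Rightarrow$(ii)$\Rightarrow$(iii) in \ref{item:point_dir}.

Finally, let (N$_v$) hold for all $v\in\Sph\cap\B_\rho(u)$.
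Define $\sigma$ by \eqref{eq:sigma}, with $\varphi(tw)<0$ in place of $\varphi(tw)\leq\varepsilon$.
If $\sigma(t)$ did not tend to $0$, there would be $\kappa>0$, $t_k\downarrow0$, $w_k\in\Sph\cap\B_\rho(u)$, and nonzero
$x_k^*\in\regsub\varphi(t_kw_k)$ with $\varphi(t_kw_k)<0$ and $\ip{x_k^*}{w_k}\leq-\kappa\norm{x_k^*}$.
Lower semicontinuity gives $\varphi(t_kw_k)\to0$, so a subsequence would violate (N$_v$) at a cluster point $v$ of $w_k$.
Hence, $\sigma(t)\to0$, and \ref{O:dichotomy} yields $\sigma(t)\leq t^\alpha$ near $0$ for some $\alpha>0$.
As $t\mapsto t^\alpha$ is a Dini modulus, Theorem~\ref{thm:sufficient}\,\ref{item:suff_dir} gives (i).
\end{proof}

We finish with an illustration of the criterion and of its limits.

\begin{example}\label{ex:pointbased}
Let $n:=2$, $\xb:=0$, and $u:=(1,0)$.
\begin{enumerate}
\item Peano's function $\varphi(x):=(x_2-x_1^2)(x_2-2x_1^2)$ has zero gradient and a positive semidefinite Hessian at the origin,
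	so it passes every necessary condition from \cite{BM} in every direction.
	At the points $(s,\frac32s^2)$ with $s>0$, its gradient is $(-s^3,0)$.
	Hence, $-u\in\partial_0^\circ\varphi(0;u)$, and the failure of \textup{(F$_u$)} shows that the origin is not a local minimizer in direction $u$.
\item For $\varphi(x):=x_2^3$, we have $\partial^\circ\varphi(0;u)=\{(0,1)\}$, and both \textup{(F$_u$)} and \textup{(N$_u$)} hold.
	The origin is not a local minimizer in direction $u$, so the neighboring directions in
	Theorem~\ref{thm:pointbased}\,\ref{item:point_dir} are needed.
\item In the polar coordinates of Example~\ref{ex:dini}, let $\varphi(0):=0$ and
	\[
		\varphi:=-t^{3+\sin\theta},\qquad\text{so that}\qquad
		\nabla\varphi=\frac\varphi t\bigl((3+\sin\theta)e_t+\cos\theta\,\ln t\;e_\theta\bigr).
	\]
	This function is $C^1$, and the origin is its strict maximizer.
	If $v\in\Sph$ has $v_1\neq0$, every element of $\partial^\circ\varphi(0;v)$ is orthogonal to $v$.
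	Thus, \textup{(F$_v$)} and \textup{(N$_v$)} hold for all $v$ near $u$.
	By \ref{O:dichotomy}, $\varphi$ is definable in every structure that is not polynomially bounded.
	Consequently, the equivalence in Theorem~\ref{thm:pointbased}\,\ref{item:point_dir} holds for all definable lsc functions
	if and only if the structure is polynomially bounded.
\end{enumerate}
\end{example}

\section{Conclusions}\label{sec:conclusions}

The directional Fermat rule records that certain subgradients are small, and their orientation supplies the information it lacks.
For arbitrary lsc functions, orientation yields a stronger necessary condition with optimal constants,
second-order conditions without regularity assumptions, and a sufficient condition with an exact integrability threshold.
A gap between necessity and sufficiency is unavoidable in that generality, by Example~\ref{ex:definable}.
For definable functions there is no gap, and in polynomially bounded structures the characterization can be stated with limiting objects at the reference point.

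Two questions are left open. One is to find nondefinable classes for which the angle condition remains necessary.
The other is to develop sum and chain rules for $\partial^\circ\varphi$, which would express
Theorem~\ref{thm:pointbased} for composite problems in terms of the problem data.

\end{document}
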